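# Hardness of computing an element in the integer pre-kernel of a game

Claude

*Autonomous unpublished manuscript*

**Abstract** If an integer cost has to be shared in whole units of money, the surpluses $s_{ij}$ and $s_{ji}$ can in general only be balanced up to one unit. Allocations achieving this always exist, and we call their set the integer pre-kernel. Faigle, Kern and Kuipers showed that efficiently computable surpluses suffice to find a fractional element in the (lexicographic) pre-kernel. We prove that their result does not extend to whole units unless all problems in PLS are efficiently solvable. Under their assumption, finding an element in the integer pre-kernel belongs to PLS, and it is PLS-complete for a class of monotone subadditive games with nonempty core and polynomially bounded costs. If costs and surpluses are given by oracles, every randomized algorithm needs $2^{\Omega(n^{1/3})}$ calls on some games with $n$ players, for infinitely many $n$.

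**Keywords** Kernel · Integer allocation · Local search · Computational complexity

**AMS Classification** 91A12 · 90C27 · 68Q17

## 1 Introduction

The *kernel* of Davis and Maschler (1965) consists of the allocations at which no player can justify a claim against another by pointing to a difference in their surpluses. It can be approached by bilateral transfers (Stearns 1968). It also contains two lexicographic optima: Schmeidler's (1969) *nucleolus* and the *lexicographic kernel* proposed by G. Kalai (see Yarom 1981).

Faigle et al. (2001) proved that a kernel element can be found in polynomial time whenever minimum excesses can. Faigle et al. (2006) obtained an element in the lexicographic kernel under the same assumption, by linear programming alone and without transfers. Yanovskaya (2013) showed that at most $n$ optimization problems determine the lexicographic pre-kernel of a game with $n$ players.

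These methods return fractional allocations, whereas payments are made in multiples of a smallest unit. The transfer procedure adapts to this restriction at once. Two players exchange a unit whenever this reduces the difference between their surpluses, and after finitely many steps all differences are at most one. We call the set of terminal allocations the *integer pre-kernel*. Can the transfers be replaced by an efficient algorithm here as well?

Our purpose is to give a negative answer. Under the assumption of Faigle et al. (2006), the problem can be as hard as any problem in the local search class PLS of Johnson et al. (1988). In the oracle model we obtain an unconditional exponential lower bound. Both results concern games for which a fractional element in the lexicographic pre-kernel is efficiently computable.

Integer payoffs have been studied by Greco et al. (2010) for games with side constraints and by Wolff (2017) for the nucleolus. In the hardness results of Greco et al. (2011), it is already hard to verify a kernel element. In our setting a solution always exists and is easy to verify, and we know of no earlier lower bound. The closest results in technique are the PLS-hardness theorems of Skopalik and Vöcking (2008) for approximate equilibria, Harks et al. (2013) for bottleneck congestion games, and Scheder and Tantow (2025) for lexicographic objectives. We take from this line of work, which goes back to Krentel (1990), the idea of evaluating a circuit by ordered priorities and locking intermediate results. There, however, one move may change a cost by an arbitrary amount. A unit transfer changes each excess by at most one, and most of our construction serves to overcome this restriction.

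## 2 Basic definitions

A *game* $(N,c)$ has a set $N$ of $n\ge2$ players and a cost function $c:2^N\to\mathbb Z$ with $c(\emptyset)=0$. Costs are integers throughout. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$, where $x(S)=\sum_{i\in S}x_i$. The *excess*, the *minimum excess* and the *surplus* are

$$e(S,x)=c(S)-x(S),\qquad e_{\min}(x)=\min_{S\ne\emptyset,N}e(S,x),\qquad s_{ij}(x)=\min_{i\in S,\ j\notin S}e(S,x).$$

The *pre-kernel* is given by the equations $s_{ij}(x)=s_{ji}(x)$. Let $\theta(x)$ list all surpluses in nondecreasing order. The allocations that maximize $\theta$ lexicographically form the *lexicographic pre-kernel*, a subset of the pre-kernel.

Moving one unit of cost from $i$ to $j$ raises $s_{ij}$ by one and lowers $s_{ji}$ by one. We therefore define the *integer pre-kernel* as

$$\mathcal K_{\mathbb Z}(c)=\{x\in\mathbb Z^N\mid x(N)=c(N),\ |s_{ij}(x)-s_{ji}(x)|\le1\ \text{ for all } i\ne j\}.$$

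The tolerance cannot be lowered, as two symmetric players sharing one unit show. The following is the discrete form of the argument in Proposition 2.1 of Faigle et al. (2006).

**Proposition 2.1** *Let $x$ be an integer allocation with $s_{ji}(x)\ge s_{ij}(x)+2$. Then moving one unit of cost from $i$ to $j$ increases $\theta$ lexicographically. In particular, $\mathcal K_{\mathbb Z}(c)\neq\emptyset$.*

*Proof* Put $t=s_{ij}(x)$. Only coalitions containing $j$ but not $i$ lose excess, and they keep an excess of at least $t+1$. So for each $r\le t$ the number of surpluses of value at most $r$ does not grow. For $r=t$ it falls, since $s_{ij}$ becomes $t+1$. Hence $\theta$ increases.

Let $x^0=(c(N),0,\dots,0)$, and let $Y$ be the set of integer allocations with $e_{\min}(x)\ge e_{\min}(x^0)$. The transfers do not leave $Y$, because $e_{\min}$ is the first component of $\theta$. The inequalities $x_i\le c(\{i\})-e_{\min}(x^0)$ and $x(N)=c(N)$ show that $Y$ is finite. So the transfers terminate. □

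## 3 The computational model

We use the model of Faigle et al. (2006). A game in a class $\mathcal C$ has a compact description from which each value $c(S)$ can be computed efficiently. Here *efficient* means polynomial in $n$ and in the encoding lengths of the description and of any further input. Their assumption on $\mathcal C$ is:

> **(CCM)** Given a game in $\mathcal C$ and a rational allocation $x$, the number $e_{\min}(x)$ can be computed efficiently.

If $x'$ arises from $x$ by moving a sufficiently large amount $\Lambda$ from $j$ to $i$, then $s_{ij}(x)=e_{\min}(x')+\Lambda$. So (CCM) also provides the surpluses (cf. Faigle et al. 2001). Theorem 4.1 of Faigle et al. (2006) states that, under (CCM), an element in the lexicographic pre-kernel can be computed efficiently.

In the *oracle model*, an algorithm knows only $N$ and a bound on the costs. It may ask for values $c(S)$ and $e_{\min}(x)$, and hence for surpluses.

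A search problem is in PLS if it asks for a local optimum among solutions of polynomial size, where an initial solution, feasibility, the objective value and a better neighbor (if any) are efficiently computable.

**Proposition 3.1** *Under (CCM), computing an element in $\mathcal K_{\mathbb Z}(c)$ is in PLS. Moreover, an integer allocation with $|s_{ij}-s_{ji}|\le n/2$ for all $i\ne j$ can be computed efficiently.*

*Proof* For the first claim, take $Y$ as the solution set and the transfers of Proposition 2.1 as the neighborhood. The objective is $\theta$, read as a number in a sufficiently large base.

For the second claim, compute a pre-kernel element and let $r$ be the sum of its fractional parts. Round up the $r$ components with the largest fractional parts and round down the others. The total increase equals the total decrease and is at most $r-r^2/n\le n/4$. So no surplus changes by more than $n/4$. □

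We reduce from the following problem, in which words are compared as binary numbers with the most significant bit first.

> **(LS)** Given maps $\operatorname{val},\operatorname{next}:\{0,1\}^k\to\{0,1\}^k$, find $z$ with $\operatorname{val}(\operatorname{next}(z))\le\operatorname{val}(z)$.

If the maps are given by Boolean circuits, (LS) is PLS-hard. Indeed, the PLS-complete problem FLIP of Johnson et al. (1988) asks for an input to a circuit whose output cannot be improved by changing one input bit. It becomes (LS) if $\operatorname{next}(z)$ is a best neighbor of $z$ and input and output are padded to equal length.

## 4 The integer pre-kernel

Our main result is the following.

**Theorem 4.1** *Consider games that are monotone and subadditive, have a nonempty core, and have nonnegative integer costs of order $O(n^2)$.*

*(a) There is a class of such games that satisfies (CCM) and for which computing an element in $\mathcal K_{\mathbb Z}(c)$ is PLS-complete.*

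*(b) In the oracle model, any randomized algorithm that finds an element in $\mathcal K_{\mathbb Z}(c)$ with probability at least $1/2$ for every such game makes $2^{\Omega(n^{1/3})}$ calls in the worst case, for infinitely many $n$.*

We begin the proof by translating the problem into one about Boolean variables. A *factor* is an integer-valued function of a specified set of Boolean variables, its *scope*, that changes by at most one when one variable is flipped. We say that it *contains* the variables in its scope. A *network* is a finite family of factors, and a *state* $\xi$ assigns values to all their variables. Put

$$\mu_v(\xi)=\min\{F(\xi)\mid F\text{ contains }v\}.$$

The flip of $v$ is *improving* if it increases $\mu_v$. A state with no improving flip is *stable*.

We say that the flip of $v$ *improves at level $t$* if

- some factor containing $v$ has value at most $t$ before the flip, and
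- every factor containing $v$ either increases or has value greater than $t$ after the flip.

Such a flip is clearly improving. We write $\operatorname{dist}$ for Hamming distance, with distance $\infty$ to the empty set, and $[P]\in\{0,1\}$ for the truth value of $P$.

Consider a network with $m\ge2$ variables and values in $\{0,\dots,K\}$. We associate with it a game that has a *pair* of players $v^0,v^1$ for each variable $v$. Let $\Gamma=K+m+2$ and $c(N)=m$. For $S\ne\emptyset,N$, let

$$c(S)=\begin{cases}
r-(m+2)&\text{if $S$ is a union of $r$ pairs,}\\
|\Sigma|+\min\{F(y)\mid F\text{ has scope }\Sigma\}&\text{if $S=\{v^{y_v}\mid v\in\Sigma\}$ for a scope $\Sigma$ and $y\in\{0,1\}^\Sigma$,}\\
\Gamma&\text{otherwise.}
\end{cases}\tag{1}$$

A state $\xi$ defines the allocation with $x(v^{\xi_v})=1$ and $x(v^{1-\xi_v})=0$ for all $v$.

**Lemma 4.2** *$\mathcal K_{\mathbb Z}(c)$ consists exactly of the allocations defined by stable states.*

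*Proof* Let $x\in\mathcal K_{\mathbb Z}(c)$. Exchanging $v^0$ and $v^1$ changes the cost of a coalition by at most one. Hence $s_{v^0v^1}(x)-s_{v^1v^0}(x)$ differs from $x(v^1)-x(v^0)$ by at most one, and so $|x(v^1)-x(v^0)|\le2$.

Put $t_v=x(v^0)+x(v^1)-1$ and $\tau=\sum_v\max(t_v,0)$. By the bound just obtained and integrality, every subset of the pair of $v$ is charged at most $\max(t_v,0)+1$. Thus $x(S)\le\tau+m$ for all $S$.

The $t_v$ sum to zero. Suppose they do not all vanish, and choose $t_v\ge1$ and $t_w\le-1$. The union of all pairs with $t_u>0$ shows that $s_{v^0w^0}(x)\le-(m+2)-\tau$. A union of pairs containing $w^0$ but not $v^0$ has excess at least

$$-(m+2)-(\tau-t_v+t_w)\ge-m-\tau.$$

Coalitions that are not unions of pairs have nonnegative cost, and therefore also have excess at least $-m-\tau$. So $s_{w^0v^0}(x)\ge s_{v^0w^0}(x)+2$, a contradiction. Hence all $t_v=0$, and $x$ is defined by a state.

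Now let $x$ be defined by any state $\xi$. Players in different pairs have surplus $-(m+2)$ against each other. A factor $F$ and an assignment $y$ to its scope $\Sigma$ contribute the excess $F(y)+\operatorname{dist}(y,\xi|_\Sigma)$. Coalitions of cost $\Gamma$ have excess at least $K+2$. Since factors change by at most one per flip, we obtain for $a=\xi_v$

$$s_{v^av^{1-a}}(x)=\mu_v(\xi),\qquad s_{v^{1-a}v^a}(x)=\mu_v(\xi')+1,$$

where $\xi'$ is $\xi$ with $v$ flipped. These numbers differ by two if the flip is improving, and by at most one otherwise. □

To obtain the properties listed in Theorem 4.1, replace $c$ by

$$c'(S)=c(S)+5\Gamma|S|+3\Gamma\,[S\ne\emptyset,N].$$

As $|c|\le\Gamma$, the game $c'$ is monotone and subadditive. Adding $5\Gamma$ to every component turns an allocation of $c$ into one of $c'$ and raises all nontrivial excesses by $3\Gamma$. So the integer pre-kernel is merely translated, and it now lies in the core. It therefore suffices to work with the games (1).

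**Remark** The traditional kernel requires $x_j\le c(\{j\})$ and disregards a claim against a player who is at this bound. Lemma 4.2 also holds for the corresponding integer kernel if all scopes have at least two variables, as ours will. All singletons then cost $\Gamma$. In each imbalance used in the proof, the player who should pay more is charged less than his partner or at most one, so he is below his bound. The same applies to $c'$ after translation.

## 5 The latch

A small factor can block the flips of every variable it contains, so small values act as high priorities. We need a device that turns a condition established at low priority into a signal of high priority, and that does not obstruct the variables concerned while the condition fails.

A *cell* $C$ consists of seven variables: a switch $\sigma$ and two triples $p^0,p^1$. A *box* is a set of assignments obtained by fixing some of these variables. We regard $\operatorname{dist}(C,B)$ as a function of *only* the variables fixed by the box $B$. The four patterns

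$$1{*}0,\qquad 01{*},\qquad {*}01,\qquad 111$$

partition $\{0,1\}^3\setminus\{000\}$, where $*$ marks a free position. For $a\in\{0,1\}$, each pattern $T$ and $i\in\{2,3\}$, define the boxes

$$\begin{aligned}
G_a&:\quad\sigma=a,\ p^a=000,\\
B(a,T)&:\quad\sigma=a,\ p^a\in T,\\
B(a,T,i)&:\quad\sigma=a,\ p^a\in T,\ p^{1-a}_i=1.
\end{aligned}$$

We call $G_0,G_1$ the *goal boxes* and the others the *fault boxes*. A cell is *done* if it lies in a goal box or, equivalently, in no fault box. It is *deep* if its distance to both goal boxes is at least two. We *undo* a done cell by flipping a bit of $p^\sigma$.

**Lemma 5.1** *Suppose $C$ is not done.*

*(a) There are a variable $v$ and $t\in\{0,1\}$ such that flipping $v$ raises*
$$\min\{\operatorname{dist}(C,B)\mid B\text{ is a fault box fixing }v\}$$
*from $t$ to $t+1$. If $t=1$, the cell is still not done after the flip.*

*(b) If $\operatorname{dist}(C,G_a)=1$, there is a variable $v$ of $p^a$ after whose flip $\operatorname{dist}(C,G_a)=2$, the cell is not done, and it lies in no fault box fixing $v$.*

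*Proof* (a) Let $\sigma=a$ and $p^a\in T$. If $p^{1-a}_i=1$ for some $i\in\{2,3\}$, flip this bit. The cell leaves $B(a,T,i)$ and then lies in no fault box fixing the bit, so $t=0$. If $p^{1-a}=000$, flip $\sigma$. The cell becomes done, and again $t=0$.

In the remaining case $p^{1-a}=100$, and we flip $p^{1-a}_1$. All fault boxes fixing this bit require $\sigma=1-a$ and $p^{1-a}\ne000$. Before the flip, $B(1-a,1{*}0)$ is at distance one. Afterwards all these boxes are at distance at least two. So $t=1$, and $\sigma$ and $p^a$ are unchanged.

(b) If $\sigma=a$, then $p^a$ has exactly one 1, so its pattern has a free position, which holds a 0. Flip that position. If $\sigma\ne a$, then $p^a=000$, and we flip $p^a_1$. No box with $\sigma=1-a$ fixes this bit. □

Let $V$ be a factor with values in $\{0,\dots,6\}$, and let $\ell$ and $L\ge5$ be integers. The *latch with input $V$ at level $\ell$* has layers $d=0,\dots,L$, each consisting of $L$ new cells. One cell of layer 0 is its *output cell*. Its factors are

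$$\ell+d+\operatorname{dist}(C,B),\tag{2}$$

$$\ell+d-1+\operatorname{dist}(C,G)+\operatorname{dist}(C',B')+\operatorname{dist}(C'',B'')\qquad(d<L),\tag{3}$$

$$E_d=\ell+d-4+V+(\text{number of cells in layer $d$ that are not done}).\tag{4}$$

Here $C$ ranges over layer $d$, and $C',C''$ over distinct cells of layer $d+1$. The box $G$ ranges over the goal boxes, and $B,B',B''$ over the fault boxes. In (3) we call $C$ the *parent* and $C',C''$ the *children*. The scopes of (2) and (3) consist of the variables fixed by their boxes. The scope of $E_d$ consists of layer $d$ and the scope of $V$. The function $V$ itself is not added to the network.

**Lemma 5.2** *Suppose a latch is part of a network. Assume that any further factor containing variables of its cells contains only those of the output cell and is always at least $\ell+2$. Then the following hold in every stable state.*

*(a) If $V=0$, the output cell is not done, and $E_d\ge\ell+L-4$ for all $d$.*

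*(b) If the output cell is done, then $E_1\le\ell+4$.*

*(c) If $V=6$, the output cell is done.*

*Proof* Subtract $\ell$ from all factors, so that $\ell=0$. The further factors concern only layer 0 and are at least 2. They obstruct none of the flips below, which in layer 0 take place at levels at most 1.

*Claim. Let $d<L$. Suppose that two cells $C',C''$ of layer $d+1$ are not done, and that $d=0$ or all cells of layer $d-1$ are deep. Then all cells of layer $d$ are deep.*

Choose fault boxes containing $C'$ and $C''$. For every cell $C$ of layer $d$ and every goal box $G$, they give a factor (3) of value $d-1+\operatorname{dist}(C,G)$. On the other hand, a factor (3) in which $C$ is a child with box $B$ has a deep parent. It is therefore at least $d+\operatorname{dist}(C,B)$, as is the factor (2) for $C$ and $B$.

Suppose $C$ is done, and undo it. Before the flip, a factor containing the flipped bit has value $d-1$. Afterwards all factors (2) and (3) containing it are at least $d$, and $E_d$ has increased. This improves at level $d-1$. Hence no cell of layer $d$ is done, and $E_d\ge d-4+L>d$.

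Now suppose $\operatorname{dist}(C,G_a)=1$, and flip the variable $v$ of Lemma 5.1(b). Before the flip, a factor containing $v$ has value $d$. Afterwards, the factors containing $v$ through a fault box are at least $d+1$. So are those containing $v$ through a goal box, since that box must be $G_a$. The value of $E_d$ is unchanged. This improves at level $d$, and the Claim follows.

(a) Let $V=0$. If at most one cell of layer $d$ is not done, then $E_d\le d-3$. All other factors containing variables of this layer are always at least $d-2$. So undoing a cell improves at level $d-3$. Hence every layer has two cells that are not done. By the Claim and induction, all cells of layers $0,\dots,L-1$ are deep. Thus $E_d\ge L-4$ for $d<L$, and for $d=L$ this bound is immediate.

(b) By the Claim for $d=0$, at most one cell of layer 1 is not done. So $E_1\le1-4+6+1=4$.

(c) We show by downward induction on $d$ that all cells are done. Suppose $C$ in layer $d$ is not done, while $d=L$ or all cells of layer $d+1$ are done. Take $v$ and $t$ from Lemma 5.1(a).

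Each factor containing $v$ through a fault box $B$ is the sum of $\operatorname{dist}(C,B)$ and a term independent of $C$. The same terms occur for every $B$, and by (2) their minimum $\gamma$ is at most $d$. So flipping $v$ raises the minimum of these factors from $\gamma+t$ to $\gamma+t+1$.

After the flip, a factor (3) with parent $C$ is at least $d-1+t+2$, since both children are done. Also $E_d\ge d+2$. Both bounds are at least $\gamma+t+1$. So the flip is improving, a contradiction. □

## 6 The hard games

Fix an instance of (LS). We construct a network with one stage for each bit of $\operatorname{val}$. Stage $j$ may store a word whose value has a 1 in position $j$, and raises a flag if it does. The successor of the last stored word is offered to all stages that have none. Put

$$\ell_j=7j,\qquad\rho=7k+7,\qquad\kappa=\rho+15,\qquad L=\kappa.$$

A *block* consists of 30 variables. A vector is *block-constant* if each of its blocks is constant. Distinct block-constant vectors are thus at distance at least 30. For $w\in\{0,1\}^k$, obtain $\operatorname{enc}(w)$ by writing $w$ twice and replacing each of the $2k$ bits by a constant block.

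There is one *proposal* $Q$ of $2k$ blocks. Stage $j=1,\dots,k$ has

- a *flag* $\Phi_j$ of one block,
- a *register* $R_j$ of $2k$ blocks,
- two *buffers* $b_j,b'_j$ of $k$ bits each,
- a latch at level $\ell_j$, with output cell $C_j$ and the input $V_j$ defined next.

An assignment to $(\Phi_1,\dots,\Phi_{j-1},R_j)$ is *certified* if the flags are constant, with values $\varphi_1,\dots,\varphi_{j-1}$, and $R_j=\operatorname{enc}(w)$ for a word $w$ such that $\operatorname{val}(w)$ begins with $\varphi_1\cdots\varphi_{j-1}1$. Let $A_j$ be the set of certified assignments, and put

$$V_j=\max\{0,\ 6-\operatorname{dist}((\Phi_1,\dots,\Phi_{j-1},R_j),A_j)\}.$$

Write $y_j=(\Phi_1,\dots,\Phi_{j-1},R_j,Q)$. Let $D_j$ be the set of block-constant assignments to $y_j$ with $R_j\ne Q$. Let $D_j^+$ consist of the members of $D_j$ that extend a certified assignment and in which $Q$ encodes a word.

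The *current word* $z$ is $b_j$ for the largest $j$ such that the first bit of $\Phi_j$ is 1. If there is no such $j$, let $z=0$. A state is *consistent* if, for every $j$, the first two bits of $\Phi_j$ agree and $b_j=b'_j$. Let $r_{ji}$ be the first bit of the $i$-th block of $R_j$.

Besides the factors of the latches, the network has the following ones, for $1\le i,j\le k$:

$$\ell_j+2+\big[\varphi=[C_j\text{ is done}]\big]\qquad\text{for each bit $\varphi$ of }\Phi_j,\tag{5}$$

$$\rho+[b_{ji}=r_{ji}]+(\text{number of zeros in }\Phi_j),\tag{6}$$

$$\rho+1+[b'_{ji}=b_{ji}],\tag{7}$$

$$\rho+2+[\text{the state is consistent and $q$ agrees with }\operatorname{enc}(\operatorname{next}(z))]\qquad\text{for each bit $q$ of }Q,\tag{8}$$

$$H_j=\rho+3+\max\{\operatorname{dist}(y_j,D_j),\ 12-\operatorname{dist}(y_j,D_j^+)\},\tag{9}$$

$$\kappa+[r=q]\qquad\text{for corresponding bits $r$ of $R_j$ and $q$ of }Q.\tag{10}$$

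The scope of (8) consists of $q$, all buffers and the first two bits of each flag. The other scopes consist of the variables displayed. Each of these functions changes by at most one per flip, and the hypothesis of Lemma 5.2 holds for every latch.

**Lemma 6.1** *In a stable state, each $\Phi_j$ is constant with value $\varphi_j=[C_j\text{ is done}]$, and $Q=\operatorname{enc}(\operatorname{next}(z))$. If $\varphi_j=1$, then $b_{ji}=r_{ji}$ for all $i\le k$.*

*Proof* Apart from its own factor (5), a bit of $\Phi_j$ occurs only in factors that are at least $\ell_j+3$. Indeed, the factors (4) of later stages are at least $\ell_j+7-4$, and the remaining ones are at least $\rho$. So correcting a wrong flag bit improves at level $\ell_j+2$.

If $\varphi_j=1$ and $b_{ji}\ne r_{ji}$, flipping $b_{ji}$ improves at level $\rho$. If $b'_{ji}\ne b_{ji}$, flipping $b'_{ji}$ improves at level $\rho+1$. Hence the state is consistent, and correcting a wrong bit of $Q$ improves at level $\rho+2$. □

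The factors (10) draw each register towards $Q$, while the latch may hold it near a certified assignment. The role of $H_j$ is to prevent the register from stopping in between.

**Lemma 6.2** *In a stable state, for every $j$, either $V_j=6$, or $V_j=0$ and $R_j=Q$.*

*Proof* A bit of $R_j$ occurs only in the factors $E_d$ of stage $j$, in $H_j$, in one factor (10), and in at most one factor (6). If $\varphi_j=0$, the last of these is at least $\rho+30>\kappa$. By Lemma 6.1, the flags and $Q$ are block-constant.

First suppose $0<V_j<6$. The nearest certified assignment is at distance $e=6-V_j\in\{1,\dots,5\}$, so it has the present flags. Let $U$ be its register, and flip a bit in which $R_j$ differs from $U$. Then $V_j$ and all $E_d$ increase. There are three cases.

- If $\varphi_j=1$, then $E_1\le\ell_j+4<\rho$ by Lemma 5.2(b). The flip improves at level $\ell_j+4$.
- If $\varphi_j=0$ and $U=Q$, the factor (10) rises from $\kappa$ to $\kappa+1$. The vector $y_j$ stays within distance 5 of a block-constant vector outside $D_j$, so $H_j\ge\rho+3+25>\kappa$. The flip improves at level $\kappa$.
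- If $\varphi_j=0$ and $U\ne Q$, both distances in (9) fall from $e$ to $e-1$. So $H_j$ rises from $\kappa-e$ to $\kappa-e+1$. The factor (10) is at least $\kappa$, and the flip improves at level $\kappa-1$.

Each case contradicts stability.

Now suppose $V_j=0$ and $R_j\ne Q$. By Lemma 5.2(a), $\varphi_j=0$ and all $E_d\ge\ell_j+L-4>\kappa$. No flip in $R_j$ can lower the $E_d$, since $V_j=0$. Put $\delta=\operatorname{dist}(y_j,D_j)$. If $\delta\ge14$, flip any bit in which $R_j$ differs from $Q$. Afterwards $H_j\ge\rho+16>\kappa$, so the flip improves at level $\kappa$.

Let $\delta\le13$, and let $u$ be the nearest member of $D_j$. Since $V_j=0$, we have $\operatorname{dist}(y_j,D_j^+)\ge6$. If $\delta<6$, then $u\notin D_j^+$, and this distance is at least 25. In either case $H_j=\rho+3+\delta$.

The vector $u$ has the present flags and the present $Q$. Its register differs from $Q$ in a whole block. Choose a bit of that block in which $R_j$ agrees with $u$, and flip it. The factor (10) rises from $\kappa$ to $\kappa+1$. The distance to $u$ becomes $\delta+1\le14$, and all other block-constant vectors are at distance at least 16. So $H_j$ increases too. The flip improves at level $\kappa$, a contradiction. □

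**Lemma 6.3** *In a stable state, the current word $z$ solves (LS).*

*Proof* Lemmas 5.2, 6.1 and 6.2 leave two possibilities for stage $j$. Either $\varphi_j=1$ and $V_j=6$, or $\varphi_j=0$, $V_j=0$ and $R_j=Q$.

Read $\varphi=\varphi_1\cdots\varphi_k$ as a binary number. If $j$ is the last position with $\varphi_j=1$, then $V_j=6$ and $R_j=\operatorname{enc}(z)$. So $\operatorname{val}(z)$ begins with $\varphi_1\cdots\varphi_j$, and $\operatorname{val}(z)\ge\varphi$. This inequality also holds if $\varphi=0$.

Suppose that $w=\operatorname{next}(z)$ satisfies $\operatorname{val}(w)>\operatorname{val}(z)$. Let $j$ be the first position in which $\operatorname{val}(w)$ and $\varphi$ differ. Then $\varphi_j=0$, and $\operatorname{val}(w)$ begins with $\varphi_1\cdots\varphi_{j-1}1$. But $\varphi_j=0$ gives $R_j=Q=\operatorname{enc}(w)$, so $V_j=6$. This is a contradiction. □

## 7 The minimum excess

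Our network has $m=\Theta(k^3)$ variables and polynomially many factors, with values between 0 and $K=O(k)$. The associated game $c'$ thus has $n=\Theta(k^3)$ players and costs of order $O(n^2)$.

It remains to verify (CCM). This involves minimizing functions defined by arbitrary circuits, and is possible because every word was written twice.

**Lemma 7.1** *Fix integers $r\ge1$ and $M\ge2r-1$, and partition a set of variables into blocks of size $M$. Let $W$ be a set of block-constant vectors, no two of which differ in exactly one block, and put $h(y)=\max\{0,r-\operatorname{dist}(y,W)\}$. Let $\alpha\ge0$, and let $f$ be a sum of explicitly given functions of single blocks. Then $f+\alpha h$ can be evaluated and minimized in polynomial time with a membership test for $W$.*

*Proof* At most one block-constant vector is within distance $r-1$ of $y$, and it can be found block by block. So $h$ can be evaluated with one test.

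Let $y^*$ minimize $f$ in every block. For a vector $y$ and a set $I$ of blocks, let $y^I$ agree with $y$ on $I$ and with $y^*$ elsewhere. Then $f(y^I)\le f(y)$. We show that $h(y^I)\le h(y)$ for some $I$ with $|I|\le r$. It then suffices to enumerate the polynomially many vectors differing from $y^*$ in at most $r$ blocks.

If $h(y^*)=0$, take $I=\emptyset$. Otherwise $y^*$ is within distance $r-1$ of some $u\in W$. Note that a block within distance $r-1$ of one constant value is at distance at least $r$ from the other.

If $y$ differs from $u$ in at least $r$ positions of some block, let $I$ consist of that block. Every other member of $W$ differs from $u$ in a block outside $I$. So $y^I$ is at distance at least $r$ from all of $W$, and $h(y^I)=0$.

Otherwise, choose at most $r$ blocks containing at least $\min\{r,\operatorname{dist}(y,u)\}$ of the positions in which $y$ and $u$ differ. The resulting $y^I$ is at least that far from $u$, and at distance at least $r$ from the other members of $W$. Hence $h(y^I)\le h(y)$. □

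**Lemma 7.2** *For the game (1) of our network, $c(S)$ and $e_{\min}(x)$ can be computed in polynomial time, using a number of evaluations of $\operatorname{val}$ and $\operatorname{next}$ that is polynomial in $k$.*

*Proof* The least excess of a nontrivial union of pairs is found by sorting. So is the minimum of $\Gamma-x(S)$, where we may let $S$ range over all nontrivial coalitions because no cost exceeds $\Gamma$. It remains to evaluate each factor and to minimize its sum with an arbitrary linear function.

The factors (2), (3), (5), (7) and (10) have scopes of bounded size. A factor (6), and the part of (4) other than $V_j$, are sums of functions of disjoint sets of boundedly many variables.

For $V_j$, apply Lemma 7.1 with $(M,r)=(30,6)$ and $W=A_j$. Two members of $A_j$ have different registers, since the register determines the flags. They therefore differ in at least two blocks.

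For (8), use $(M,r)=(1,1)$ and let $W$ be the set of assignments satisfying the condition in brackets. Any single flip destroys that condition.

Finally, since block-constant vectors are at distance at least 30 from each other,

$$H_j=\rho+3+\operatorname{dist}(y_j,D_j)+2\max\{0,\ 6-\operatorname{dist}(y_j,D_j^+)\}.$$

Here $\operatorname{dist}(y_j,D_j)$ is the minimum of $4k$ sums of functions of single blocks. There is one sum for each choice of a block in which $R_j$ and $Q$ are to differ and of the value of $R_j$ in it. Two members of $D_j^+$ differ in the word encoded by $R_j$ or by $Q$, and thus in at least two blocks. So Lemma 7.1 applies to each of the $4k$ sums, with $(M,r)=(30,6)$ and $W=D_j^+$.

Each membership test needs at most one evaluation of $\operatorname{val}$ or $\operatorname{next}$. □

Let $\mathcal C$ consist of the games $c'$ obtained in this way, each described by its two circuits. By Lemma 7.2, $\mathcal C$ satisfies (CCM), so the problem is in PLS by Proposition 3.1. By Lemmas 4.2 and 6.3, a solution of (LS) can be read off from any element in the integer pre-kernel. This proves Theorem 4.1(a).

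For part (b), regard $\operatorname{val}$ and $\operatorname{next}$ as a black box that returns both values at a queried word. We use a standard hidden path argument (cf. Aldous 1983). Let $T=2^{\lfloor k/3\rfloor}$ and $z_1=0$, and choose distinct nonzero words $z_2,\dots,z_T$ uniformly at random. Put

$$\operatorname{val}(z_i)=i,\qquad\operatorname{next}(z_i)=z_{\min(i+1,T)}.$$

On all other words let both maps be 0. The only solution of (LS) is $z_T$.

Consider an algorithm making fewer than $T$ queries, the last of which is its output. Call a query *lucky* if it asks for some $z_i$ with $i\ge2$ that has not yet been returned as a successor. Without a lucky query, the $t$-th query can reach $z_i$ only for $i\le t$, so the algorithm fails. Until the first lucky query, the undisclosed $z_i$ are uniformly distributed among at least $2^k-2T$ words. The success probability is therefore at most $T^2/(2^k-2T)$, which tends to zero. This holds for every choice of the algorithm's random bits.

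By Lemma 7.2, each oracle call to the game can be answered with $k^{O(1)}$ queries to the black box. By Lemmas 4.2 and 6.3, any element in the integer pre-kernel reveals $z_T$. Success with probability $1/2$ thus requires $2^{k/3}/k^{O(1)}=2^{\Omega(n^{1/3})}$ calls. This completes the proof of Theorem 4.1.

**Remark** Theorem 4.1 concerns the tolerance 1, at which unit transfers stop. The tolerance $n/2$ is efficiently attainable by Proposition 3.1. We leave open where between these values the problem becomes tractable.
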